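# Minimax Rates for Crossing Times of Monotone Trajectories in Functional/Longitudinal Data

Claude

*Autonomous unpublished manuscript*

**Abstract:** Chen, Gao, Fu and Zhu (2019) showed that the age at which a monotone mean function reaches a given level can be estimated at the root-$n$ rate once each of $n$ subjects has about $n^{1/4}$ visits. We determine how far this conclusion extends to the ages at which the subjects themselves reach the level. The trajectories are assumed to have uniformly bounded first and second derivatives, slopes bounded away from zero, and interior crossings. Each is measured at $k$ independent times drawn from a smooth positive density, with conditionally independent, centered errors of bounded variance. The minimax risk for the mean crossing time is of order
$$n^{-1/2}+k^{-4/5}\min(k,\log n)^{-6/5}.$$
Hence order $n^{5/8}(\log n)^{-3/2}$ visits are necessary and sufficient for the root-$n$ rate. For the distribution of the crossing time, the minimax Wasserstein risk is of order $n^{-1/2}+k^{-2/5}\min(k,\log n)^{-3/5}$. When $k\ge\log n$, the lower bounds hold with additive Gaussian errors and a covariance function of rank one. For smaller $k$, they use binary responses. The estimators require neither the error distribution nor the design density.

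**Key words and phrases:** Crossing time, minimax lower bound, monotone rearrangement, polynomial approximation, sparse and dense functional/longitudinal data, structural mean.

## 1. Introduction

In studies of brain aging, it is natural to ask at what age gray matter volume reaches a given level. Chen, Gao, Fu and Zhu (2019) answered this question for the population mean curve, which they estimated by first estimating its inverse. Their analysis of the Alzheimer's Disease Neuroimaging Initiative data also indicates that the decline tends to be monotone within each subject. Every subject then has a crossing age of his or her own. The average of these ages generally differs from the crossing age of the average curve.

Suppose that we observe
$$y_{ij}=X_i(s_{ij})+e_{ij}\qquad\text{for } j=1,\dots,k;\ i=1,\dots,n, \tag{1.1}$$
where the $X_i$ are independent copies of a random curve $X$ on $[0,1]$, the $s_{ij}$ are independent random times, and the $e_{ij}$ are centered errors. We take the curves to be increasing, with two bounded derivatives and slopes bounded away from zero. For a level $t$, define
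$$\tau_i=X_i^{-1}(t),\qquad \theta(t)=E(\tau_i),\qquad G(s)=P(\tau_i\le s).$$

The function $\theta$ is itself the inverse of a monotone regression function. If $X_i=\mu\circ\phi_i^{-1}$ for random time changes with $E\phi_i(s)=s$, then $\theta=\mu^{-1}$. The curve $\mu$ is called the structural mean.

For the ordinary mean $m=EX$, Corollary 2 of Chen et al. (2019) gives the rate $n^{-1/2}+(nk)^{-2/5}$ for $m^{-1}(t)$. The transition at $k\asymp n^{1/4}$ agrees with the unconstrained theory of Cai and Yuan (2011) and Zhang and Wang (2016); see Yan and Yao (2026) for the corresponding theory of principal components. This rate is already optimal (Remark 1). We therefore ask how much of it survives when the inverse of the mean is replaced by the mean of the inverses.

Averages of individual landmarks and of inverse functions go back to Kneip and Gasser (1992) and Liu and Müller (2004). The closest work is that of Dupuy, Loubes and Maza (2011), who estimated $\theta$ by averaging empirical inverses. They proved asymptotic normality for noiseless curves on a fine grid and handled noise by preliminary smoothing. Chakraborty and Panaretos (2021) obtained convergence rates for a related registration method. Bigot et al. (2018) bounded the risk for an average of quantile functions when each unit supplies a random sample. In reliability theory, $G$ is the failure time distribution of a degradation model (Lu and Meeker (1993)).

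We know of no earlier minimax rate for $\theta$ or $G$ in model (1.1). A single $\tau_i$ can be estimated with error $k^{-2/5}$, and this bound alone guarantees a root-$n$ average only when $k\gtrsim n^{5/4}$.

This paper makes three contributions under the assumptions in the Appendix. First, we prove a lower bound showing that the root-$n$ rate for $\theta(t)$ requires order $n^{5/8}(\log n)^{-3/2}$ visits, even with Gaussian errors. Second, we construct an estimator that attains the minimax rate for all $n$ and $k$, including its logarithmic factor. Third, we obtain the minimax rates for $G$ and for the structural mean at a point.

The pairing of polynomial approximation with moment matching comes from Lepski, Nemirovski and Spokoiny (1999) and Cai and Low (2011); see also Han, Jiao and Mukherjee (2020). Tian, Kong and Valiant (2017) and Vinayak et al. (2019) used such ideas for a population of binomial parameters, where the rate changes from $k^{-1}$ to $(k\log n)^{-1/2}$ at $k\asymp\log n$. Here each subject carries an unknown function. We therefore use a different polynomial degree at each bandwidth, and combine the resulting signed weights with a Newton step that squares the bias.

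Section 2 presents the estimators and the main results. Section 3 constructs the example that gives the lower bounds, and Section 4 discusses limitations. The Appendix contains the assumptions and the proofs of the upper bounds.

## 2. Estimation Procedure and Theory

### 2.1. Crossing time estimation

Subtracting $t$ from the responses, we take $t=0$ and write $\theta=\theta(0)$. Crossing times are assumed to lie in $I=[1/4,3/4]$. For $n\ge3$ and $k\ge1$, put
$$k_0=\min\{k,\lceil\log n\rceil\},\qquad \delta=k^{-2/5}k_0^{-3/5}.$$

We treat one subject at a time. Let $x$ be its curve, $\tau$ its crossing time, and $f$ the design density. The function $w=xf$ also has $\tau$ as its only zero, so $f$ need not be estimated.

Fix a symmetric, continuously differentiable density $K$ on $\mathbb R$ supported in $[-1/4,1/4]$, and let $K_h=h^{-1}K(\cdot/h)$. From a block $\mathcal B$ of the subject's visits, form
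$$\widehat w_h(u)=|\mathcal B|^{-1}\sum_{j\in\mathcal B}K_h(u-s_j)y_j,\qquad u\in I,\ 0<h\le1. \tag{2.1}$$
All blocks below are disjoint and are chosen by visit index, without looking at the data.

The procedure uses a large constant $A$, a large integer $B$, and a small constant $\kappa\le1/600$. They are fixed in the Appendix. If $\kappa k_0<1$, we estimate every crossing time by $1/2$. Otherwise, let $J=4^q$ be the largest power of four not exceeding $\kappa k_0$, and set
$$N=\lfloor k/(600J)\rfloor,\qquad H=N^{-1/5},\qquad \rho=H^2,\qquad b=\rho/J.$$

**Step 1 (Rearrangement).** On each of $200J-1$ blocks of size $N$, compute
$$\widetilde\tau=\frac14+\int_I\mathbf 1\{\widehat w_H(u)\le0\}\,du. \tag{2.2}$$
This is the unsmoothed version of the inverse estimator of Dette, Neumeyer and Pilz (2006) used by Chen et al. (2019). Let $u_*$ be the median of these values, and let $W=I\cap[u_*-B\rho,u_*+B\rho]$.

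Divide $W$ into $L=\lceil |W|/b\rceil$ equal intervals, with endpoints $u_0<\dots<u_L$. Since $b/4\le|W|\le2BJb$, we have $L\le2BJ$, and the spacing lies in $[b/4,b]$.

**Step 2 (Signed weights).** Convolve the $2\pi$-periodic indicator of $(0,\pi)$ with the Jackson density on $[-\pi,\pi]$, which is proportional to $\{\sin(Jz/2)/\sin(z/2)\}^6$. The result is a trigonometric polynomial
$$\Psi(z)=\sum_{|v|\le3J}c_ve^{\mathrm ivz},\qquad |c_v|\le1.$$
For $l=0,\dots,q$, let $h_l=2^{-l}H$ and $D_l=30J2^{-l}$. Using a new block of size $N$ for each, compute $D_l$ copies $\widehat z_{l1},\dots,\widehat z_{lD_l}$ of
$$\frac{\widehat w_{h_0}(u)}{A\rho}\quad(l=0),\qquad \frac{\widehat w_{h_l}(u)-\widehat w_{h_{l-1}}(u)}{A\rho}\quad(l\ge1).$$
Define the real-valued statistic
$$\widehat p(u)=\sum_{|v|\le3J}c_v\prod_{l=0}^{q}\ \sum_{r=0}^{D_l-1}\frac{(\mathrm iv)^r}{r!}\,\widehat z_{l1}\cdots\widehat z_{lr}. \tag{2.3}$$
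Its expectation approximates $\mathbf 1(u\ge\tau)$ at resolution $b$.

Put $\widehat p_{-1}=0$, $\widehat p_L=1$, and $\widehat p_a=\widehat p(u_a)$ for $0\le a<L$. The weights $\widehat\omega_a=\widehat p_a-\widehat p_{a-1}$, $0\le a\le L$, sum to one.

**Step 3 (Newton correction).** Let $R=3$ if $k\ge J^3$, and $R=5$ otherwise. From $2R$ further blocks of size $\lfloor k/20\rfloor$, compute:

- one copy of $\widehat w_b(u)$;
- $R-1$ copies $\widehat d_r$ of $\partial_u\widehat w_b(u)$;
- $R$ copies $\widehat g_r$ of $1/\max\{\partial_u\widehat w_h(u),1/(2M^2)\}$, where $h=k^{-1/5}$ and $M$ is the bound in the assumptions.

Set
$$\widehat\Gamma(u)=u-\widehat w_b(u)\sum_{r=1}^R\widehat g_r\prod_{r'<r}(1-\widehat g_{r'}\widehat d_{r'}). \tag{2.4}$$

The three steps use at most $260JN+k/2\le k$ visits. For subject $i$, they yield
$$\widehat\tau_i=\sum_a\widehat\omega_a\widehat\Gamma(u_a),\qquad \widehat G_i(s)=\sum_a\widehat\omega_a\mathbf 1(u_a\le s).$$
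Our estimators are $\widehat\theta=n^{-1}\sum_i\widehat\tau_i$ and $\widehat G=n^{-1}\sum_i\widehat G_i$.

### 2.2. Theoretical results

Let $\mathcal P$ be the class of models satisfying Assumptions (A)–(C) in the Appendix with a fixed $M\ge2$. Let $\mathcal P_N\subset\mathcal P$ be the subclass with a uniform design and independent $N(0,1)$ errors. The constants in $\asymp$ depend only on $M$, and infima are over all estimators.

**Theorem 1.** *For all $n\ge3$ and $k\ge1$,*
$$\inf_{\widetilde\theta}\sup_{\mathcal P}E|\widetilde\theta-\theta|\asymp n^{-1/2}+\delta^2.$$
*If $k\ge\log n$, the same holds over $\mathcal P_N$. The rate is attained by $\widehat\theta$. More precisely, with $\bar\tau=n^{-1}\sum_i\tau_i$,*
$$\sup_{\mathcal P}E(\widehat\theta-\bar\tau)^2\le C(\delta^4+n^{-21/20}). \tag{2.5}$$

Theorem 1 divides designs into three types.

**Corollary 1.** *Let $k_n^*=n^{5/8}(\log n)^{-3/2}$.*

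*Case 1 (Sparse data). If $k\le\log n$, the minimax risk over $\mathcal P$ is of order $k^{-2}$.*

*Case 2 (Dense data). If $\log n\le k=O(k_n^*)$, the minimax risk over $\mathcal P$ or $\mathcal P_N$ is of order $k^{-4/5}(\log n)^{-6/5}$.*

*Case 3 (Ultra-dense data). If $k/k_n^*\to\infty$, then, for each fixed model in $\mathcal P$,*
$$\sqrt n(\widehat\theta-\theta)\xrightarrow{d}N\{0,\operatorname{var}(\tau_1)\}.$$

*Over either class, the minimax risk is $O(n^{-1/2})$ if and only if $\liminf k/k_n^*>0$.*

**Remark 1.** Over the same classes, the minimax rate for $m^{-1}(0)$ is $n^{-1/2}+(nk)^{-2/5}$, by standard arguments. For the upper bound, apply (2.2) and the first display in the proof of Lemma 1 to the pooled data, with $h=(nk)^{-1/5}$. For the lower bound, use the last example of Section 3, together with two nonrandom curves differing by a bump of width $h$ and height $ch^2$.

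Thus, with $k\asymp n^{1/4}$ visits, the inverse of the mean is estimable at rate $n^{-1/2}$. The mean of the inverses is estimable only at rate $n^{-1/5}(\log n)^{-6/5}$.

**Remark 2.** Step 2 is needed only for the logarithmic factor. For $k\ge600$, take $J=1$ and average $\widehat\Gamma(u_*)$ over subjects. Lemmas 1 and 3 then give the rate $n^{-1/2}+k^{-4/5}$.

We next consider the whole distribution of the crossing time.

**Theorem 2.** *For all $n\ge3$ and $k\ge1$,*
$$\inf_{\widetilde G}\sup_{\mathcal P}E\int_0^1|\widetilde G(s)-G(s)|\,ds\asymp n^{-1/2}+\delta,$$
*and $\widehat G$ attains this rate. If $k\ge\log n$, the same holds over $\mathcal P_N$.*

Replacing $\widehat G$ by a nearest distribution function in $L_1$ at most doubles its error. Theorem 2 therefore gives the minimax rate in the Wasserstein-1 distance. The root-$n$ threshold for $G$ is $k\asymp n^{5/4}(\log n)^{-3/2}$.

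Finally, we invert $\theta(\cdot)$ to estimate the structural mean $\mu=\theta^{-1}$. Let
$$\widehat\mu(1/2)=-\frac1{10}+\int_{-1/10}^{1/10}\mathbf 1\{\widehat\theta(t)\le1/2\}\,dt.$$

**Theorem 3.** *Over the models in $\mathcal P$ that also satisfy Assumption (D), the minimax absolute error for $\mu(1/2)$ is of order $n^{-1/2}+\delta^2$, and $\widehat\mu(1/2)$ attains it. If $k\ge\log n$, the same holds with $\mathcal P_N$ in place of $\mathcal P$.*

### 2.3. Confidence interval

Let $U_n^2=n^{-2}\sum_i(\widehat\tau_i-\widehat\theta)^2$, and let $z_{1-\alpha/2}$ be the standard normal quantile.

**Corollary 2.** *(a) In Case 3, for each fixed model in $\mathcal P$ with $\operatorname{var}(\tau_1)>0$, the interval $\widehat\theta\pm z_{1-\alpha/2}U_n$ has limiting coverage $1-\alpha$.*

*(b) Let $k\ge\log n$. If an interval covers $\theta$ with probability at least $3/4$ throughout $\mathcal P_N$, then its expected length is at least $c\delta^2$ under some model in $\mathcal P_N$.*

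## 3. A Least Favorable Example

This section proves all the lower bounds. We use the two-point inequality: if two laws of the data are within $1/2$ in total variation, and their parameters are at distance $d$, then every estimator has risk at least $d/4$ under one of them. The design is uniform throughout.

**The curves.** Let $c_0>0$ be a small absolute constant, and put
$$D=k_0+1,\qquad h=(k_0/k)^{1/5}\le1,\qquad \Delta=c_0\delta=c_0h^2/k_0.$$
Fix a smooth function $\chi:\mathbb R\to[0,1]$ that equals one on $[-1/4,1/4]$ and vanishes outside $(-1/2,1/2)$. Define
$$\psi(y)=y+c_0\Delta^2\{1-\cos(\pi y/\Delta+\pi D/2)\},$$
$$x_\xi(s)=\psi^{-1}(s-1/2)-\xi\,\chi\{(s-1/2)/h\},\qquad |\xi|\le D\Delta/2.$$

We have $|\dot\psi-1|\le\pi c_0\Delta$, $|\ddot\psi|\le\pi^2c_0$, and $|\xi|\le c_0h^2$. Hence $x_\xi$ is within $Cc_0$ of the line $s-1/2$ in the $C^2$ norm. For small $c_0$, every distribution on these curves satisfies (A) and (D), and $|x_\xi|\le1$. Since $|\psi(\xi)|\le h/4$, the crossing time is exactly
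$$x_\xi^{-1}(0)=1/2+\psi(\xi). \tag{3.1}$$

**The two populations.** Let $S$ be binomial with parameters $D$ and $1/2$, and put $\xi=\Delta(S-D/2)$. Under $P_0$, condition $S$ to be even. Under $P_1$, condition it to be odd. In both populations, $X=x_\xi$ has a covariance function of rank at most one.

For any smooth function $F$,
$$
\begin{aligned}
E_0F(\xi)-E_1F(\xi)&=2^{1-D}\sum_{r=0}^D(-1)^r\binom Dr F\{\Delta(r-D/2)\}\\
&=(-1)^D2^{1-D}\int_{[0,\Delta]^D}F^{(D)}\Big(\sum_r v_r-\frac{D\Delta}2\Big)\,dv.
\end{aligned}\tag{3.2}
$$
As $D\ge2$, the two means of $\xi$ agree. Their average is zero, so both vanish. In particular, the two populations have the same mean function $m$.

The cosine in $\psi(\xi)$ equals $(-1)^S$. By (3.1),
$$\theta_0=1/2,\qquad \theta_1=1/2+2c_0\Delta^2.$$
The supports of the two crossing time distributions are at least $\Delta/2$ apart, so their Wasserstein distance $\int|G_0-G_1|$ is at least $\Delta/2$. Moreover, $\mu_0(1/2)=0$ and $|\mu_1(1/2)|\ge2c_0\Delta^2/M$, because $\dot\theta\le M$. It remains to show that the data cannot distinguish the two populations.

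**The case $k\ge\log n$.** Take $N(0,1)$ errors. Given one subject's visit times, its responses have a Gaussian density $p_\xi$ with identity covariance. The mean moves linearly in $\xi$ along a vector of squared length
$$\lambda^2=\sum_j\chi^2\{(s_j-1/2)/h\}.$$
The $D$th Hermite polynomial has Gaussian second moment $D!$, so
$$\int|\partial_\xi^Dp_\xi|\le\lambda^D\sqrt{D!}.$$

Also, $\lambda^2\le V$, where $V$ is binomial with parameters $k$ and $h$. Expanding in factorial moments gives $EV^D\le(kh+D)^D$. Since $kh\ge k_0\ge D/2$, it follows that $E\lambda^D\le(3kh)^{D/2}$.

By (3.2), the total variation distance for one subject is at most
$$2^{-D}\Delta^D(3Dkh)^{D/2}\le\Big(\frac32k_0kh\Delta^2\Big)^{D/2}=\Big(\frac32c_0^2\Big)^{D/2}\le e^{-D}\le\frac1{en}.$$
For $n$ subjects, it is at most $1/e$.

**The case $k<\log n$.** Let $y_j=\pm1$ with probabilities $\{1\pm x_\xi(s_j)\}/2$, which satisfies (C). One subject's likelihood is a polynomial in $\xi$ of degree at most $k<D$. By (3.2), the two laws of the data coincide.

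The two-point inequality now gives the terms $\delta^2$, $\delta$, and $\delta^2$ in Theorems 1, 2, and 3, respectively.

For Corollary 2(b), the interval contains both $\theta_0$ and $\theta_1$ with $P_0$-probability at least $1/2-1/e>0$.

**The parametric term.** Take Gaussian errors and $X(s)=s-1/2-\zeta/20$, where $\zeta=\pm1$ has mean zero or $c_0n^{-1/2}$. Even if the curves are observed exactly, the Kullback–Leibler divergence between the two samples is at most $c_0^2$. Each of the three parameters changes by $c_0n^{-1/2}/20$. Pinsker's inequality and the two-point inequality complete the lower bounds. ∎

## 4. Discussion

For twice differentiable trajectories under (A)–(C), the number of visits needed for the root-$n$ rate depends on the summary of crossing ages that is wanted.

| Target | Order of $k$ needed |
|---|---|
| Crossing time of the mean curve (Chen et al. (2019)) | $n^{1/4}$ |
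| Mean of the crossing times | $n^{5/8}(\log n)^{-3/2}$ |
| Distribution of the crossing times | $n^{5/4}(\log n)^{-3/2}$ |

The example explains the middle row. A local random effect cannot be resolved below the scale $\delta$, even by pooling all subjects. A curve with bounded second derivative can oscillate at that scale with amplitude $\delta^2$. The mean crossing time depends on how the random effect lines up with this oscillation.

Several questions remain. For $k<\log n$, our matching lower bound uses errors whose distribution depends on the curve, and we have not determined the rate over $\mathcal P_N$ in that range. We have assumed equal numbers of visits and a known bound $M$. The constants in the procedure were chosen to simplify the proofs, and we make no claim about its performance in samples of practical size.

## Appendix

### Assumptions

**(A) Trajectories.** The $X_i$ are independent and identically distributed (i.i.d.). Almost surely, $X_i$ is twice continuously differentiable on $[0,1]$, with
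$$M^{-1}\le\dot X_i\le M,\qquad |\ddot X_i|\le M,\qquad X_i(1/4)\le0\le X_i(3/4).$$

**(B) Time points.** The $s_{ij}$ are i.i.d. and independent of the curves. Their density $f$ is twice continuously differentiable on $[0,1]$, with $M^{-1}\le f\le M$ and $|\dot f|,|\ddot f|\le M$.

**(C) Errors.** The subjects are i.i.d. Given $X_i$, the pairs $(s_{ij},y_{ij})$, $j\le k$, are i.i.d., with $E(e_{ij}\mid X_i,s_{ij})=0$ and $E(e_{ij}^2\mid X_i,s_{ij})\le M$. This includes the errors $\sigma(s_{ij})\varepsilon_{ij}$ of Chen et al. (2019) when $\sigma^2\le M$.

**(D) Range (Theorem 3 only).** Almost surely, $X_i(1/4)\le-1/10$ and $X_i(3/4)\ge1/10$. In addition, $\theta(-1/10)\le1/2\le\theta(1/10)$.

### Lemmas

In Lemmas 1–4, the curve $x$ is fixed. The constants $c$ and $C$ depend only on $M$ and the fixed kernel, and not on $\kappa$. In this sense,
$$\rho\asymp(J/k)^{2/5},\qquad b\asymp k^{-2/5}J^{-3/5}.$$

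By (A) and (B), $w=xf$ and its first two derivatives are bounded by $4M^2$, and
$$M^{-2}\le\frac{w(u)}{u-\tau}\le M^2,\qquad \dot w(\tau)\ge M^{-2}. \tag{A.1}$$
Write $w_h=E\widehat w_h=K_h*w$. Taylor's formula and (C) give, for $u\in I$ and $h\le1$,
$$
\begin{aligned}
|w_h(u)-w(u)|&\le Ch^2, & \operatorname{var}\widehat w_h(u)&\le C/(|\mathcal B|h),\\
|\dot w_h(u)-\dot w(u)|&\le Ch, & \operatorname{var}\partial_u\widehat w_h(u)&\le C/(|\mathcal B|h^3).
\end{aligned}\tag{A.2}
$$

Put $Y=\max\{1,|u_*-\tau|/(B\rho)\}$. Then $|u-\tau|\le2BY\rho$ for $u\in W$, and $\tau\in W$ when $Y=1$.

**Lemma 1.** *If $B$ is large enough, then $E\{Y^{62J}\mathbf 1(Y>1)\}\le3\cdot2^{-100J}$.*

*Proof.* By (A.2), $E\{\widehat w_H(u)-w(u)\}^2\le C\rho^2$. For $u\ne\tau$, the integrand in (2.2) can differ from $\mathbf 1(u\le\tau)$ only if $|\widehat w_H(u)-w(u)|\ge|w(u)|$. Chebyshev's inequality and (A.1) give
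$$E|\widetilde\tau-\tau|\le\int\min\{1,C\rho^2/(u-\tau)^2\}\,du\le C_0\rho.$$

Take $B\ge8C_0$. If the median is farther than $yB\rho$ from $\tau$, then so are at least $100J$ of the independent copies. Hence, for $y\ge1$,
$$P(Y>y)\le2^{200J}\{C_0/(By)\}^{100J}\le(2y)^{-100J}.$$
Integrating this tail gives the bound $(1+62/38)2^{-100J}$. ∎

**Lemma 2.** *Let $\omega_a=E(\widehat\omega_a\mid u_*)$. If $A$ is large enough, then*
$$E\sum_a|\omega_a|(b+|u_a-\tau|)^2\le Cb^2,\qquad \max_aE(\widehat p_a^{\,2}\mid u_*)\le e^{CJ}Y^{60J}.$$

*Proof.* Condition on $u_*$ and fix $u\in W$. Let $z_l=E\widehat z_{l1}$. By (A.1) and (A.2), we can choose $A\ge1$ so that
$$|z_0|\le Y,\qquad |z_l|\le4^{-l}\quad(l\ge1).$$
Independence of the blocks gives
$$p(u):=E\widehat p(u)=\sum_vc_v\prod_lT_l(\mathrm ivz_l),\qquad T_l(y)=\sum_{r<D_l}\frac{y^r}{r!}.$$
For $|v|\le3J$,
$$|T_l(\mathrm ivz_l)-e^{\mathrm ivz_l}|\le\frac{(3J|z_l|)^{D_l}}{D_l!}\le\Big(\frac{2^l|z_l|}{3}\Big)^{D_l}.$$
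The $D_l$ are distinct integers, each at least $30\sqrt J$, so $\sum_l3^{-D_l}\le2\cdot3^{-30\sqrt J}$. With $z=\sum_lz_l$, we obtain
$$|p(u)|\le CJY^{30J},\qquad\text{and}\qquad |p(u)-\Psi(z)|\le CJ^{-5}\ \text{ if }Y=1. \tag{A.3}$$

Suppose first that $Y=1$, so that $|z|\le4/3$. The Jackson density at $y\in[-\pi,\pi]$ is at most $CJ(1+J|y|)^{-6}$. Therefore
$$|\Psi(z)-\mathbf 1(z>0)|\le C(1+J|z|)^{-5}.$$
The sum defining $z$ telescopes and $h_q^2=b$, so $Jz=\{w(u)+O(b)\}/(Ab)$. Once $|u-\tau|$ exceeds a large multiple of $b$, (A.1) shows that $z$ has the sign of $u-\tau$ and that $J|z|\ge c|u-\tau|/b$. For smaller $|u-\tau|$, we use $0\le\Psi\le1$. Since $|u-\tau|/b\le2BJ$, (A.3) yields
$$|p(u)-\mathbf 1(u\ge\tau)|\le C(1+|u-\tau|/b)^{-5}.$$

The first grid point at or after $\tau$ is within $b$ of $\tau$. Taking differences therefore gives $|\omega_a|\le C(1+|u_a-\tau|/b)^{-5}$ for all $a$. The spacing is at least $b/4$, so the sum in the lemma is at most $Cb^2$ when $Y=1$.

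When $Y>1$, (A.3) and $L\le2BJ$ bound that sum by $CJ^4Y^{30J+2}b^2$. By Lemma 1, this event contributes at most $CJ^42^{-100J}b^2\le Cb^2$ to the expectation. This proves the first claim.

For the second claim, (A.2) gives $\operatorname{var}\widehat z_{l1}\le C/(Nh_l\rho^2)=C2^l$. The conditional $L_2$ norm of $\widehat z_{l1}$ is thus at most $CY$ for $l=0$, and at most $C2^l$ otherwise. We apply Minkowski's inequality and the bound
$$\sum_{r<D}\frac{y^r}{r!}\le(ey/D)^D\qquad(y\ge D).$$
The $l$th factor in (2.3) then has norm at most $(CY)^{30J}$ for $l=0$, and at most $(C4^l)^{D_l}$ otherwise. The factors are independent, so
$$\|\widehat p(u)\|_2\le7J\,Y^{30J}\exp\Big\{CJ\sum_{l\ge0}(1+l)2^{-l}\Big\}\le e^{CJ}Y^{30J}.\qquad∎$$

**Lemma 3.** *For $u\in W$, conditionally on $u_*$,*
$$|E\widehat\Gamma(u)-\tau|\le C(b+|u-\tau|)^2,\qquad E\{\widehat\Gamma(u)-\tau\}^2\le CY^2J^9k^{-1/5}.$$

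*Proof.* Let $g=E\widehat g_1\in(0,2M^2]$ and $d=\dot w_b(u)$. By independence,
$$E\widehat\Gamma(u)=u-w_b(u)Q,\qquad Q=g\sum_{r=0}^{R-1}(1-gd)^r.$$
Here $|Q|\le C$ and $1-Qd=(1-gd)^R$. Since $w(\tau)=0$, (A.2) gives $w_b(u)=d(u-\tau)+O\{(b+|u-\tau|)^2\}$. Hence
$$E\widehat\Gamma(u)-\tau=(u-\tau)(1-gd)^R+O\{(b+|u-\tau|)^2\}.$$

If $|u-\tau|>1/(8M^4)$, the first term is $O(|u-\tau|^2)$. Otherwise, $\dot w(u)\ge1/(2M^2)$. The map $y\mapsto1/\max\{y,1/(2M^2)\}$ is Lipschitz, so (A.2) gives $|g-1/\dot w(u)|\le Ck^{-1/5}$. Consequently,
$$|1-gd|^R\le C(k^{-R/5}+b)\le Cb.$$
The last inequality holds because $b\ge ck^{-3/5}$ when $k\ge J^3$, and $b\ge c/k$ always. This proves the first claim.

For the second claim, the $\widehat g_r$ are bounded, and (A.2) gives
$$(u-\tau)^2+E\widehat w_b(u)^2\le C\{Y^2\rho^2+(kb)^{-1}\}\le CY^2(J/k)^{3/5},$$
$$1+E\widehat d_r^{\,2}\le Ck^{1/5}J^{9/5}.$$
By independence, the second moment is at most $CY^2(J/k)^{3/5}(k^{1/5}J^{9/5})^{R-1}$. For $R=3$, this is $CY^2J^{21/5}k^{-1/5}$. For $R=5$, it is $CY^2J^{39/5}k^{1/5}$, which is at most $CY^2J^9k^{-1/5}$ because $k<J^3$. ∎

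**Lemma 4.** *There is a constant $C_1$ such that, given $X_i=x$,*
$$|E\widehat\tau_i-\tau|\le Cb^2,\qquad E(\widehat\tau_i-\tau)^2\le e^{C_1J}k^{-1/5},$$
$$\int_0^1|E\widehat G_i(s)-\mathbf 1(\tau\le s)|\,ds\le Cb,\qquad E\int_0^1\widehat G_i^2\le1+e^{C_1J}k^{-1/5}.$$

*Proof.* The weights sum to one, so
$$\widehat\tau_i-\tau=\sum_a\widehat\omega_a\{\widehat\Gamma(u_a)-\tau\}.$$
Given $u_*$, Steps 2 and 3 are independent. The first bound follows from Lemmas 2 and 3. By these lemmas and Minkowski's inequality, the conditional second moment is at most $e^{CJ}Y^{60J+2}k^{-1/5}$. Lemma 1 then gives the second bound.

The third quantity is at most $E\sum_a|\omega_a||u_a-\tau|$, which is $O(b)$ by Lemma 2.

Finally, $\widehat G_i$ equals zero or one outside $W$, and equals some $\widehat p_a$ inside $W$. Since $|W|\le C(J/k)^{2/5}$, Lemmas 1 and 2 give the last bound. ∎

### Proofs of the upper bounds and corollaries

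Fix $\kappa=\min\{1/600,1/(40C_1)\}$. If $\kappa k_0<1$, then $k$ or $n$ is bounded by a constant, and all the upper bounds are trivial. Otherwise, $b\le C\delta$ and $e^{C_1J}\le n^{1/20}$. We also have
$$n^{-19/20}k^{-1/5}\le C(\delta^4+n^{-21/20}). \tag{A.4}$$
Indeed, for $k\ge\sqrt n$ the left side is at most $n^{-21/20}$. For $k<\sqrt n$, we have $\delta^4\ge n^{-4/5}(2\log n)^{-12/5}\ge cn^{-19/20}$.

**Proof of Theorem 1.** The variables $\widehat\tau_i-\tau_i$ are i.i.d. By Lemma 4,
$$E(\widehat\theta-\bar\tau)^2\le C\delta^4+n^{-19/20}k^{-1/5}.$$
Now (A.4) gives (2.5). Since $E(\bar\tau-\theta)^2\le1/n$, the root mean squared error of $\widehat\theta$ is $O(n^{-1/2}+\delta^2)$. Section 3 gives the matching lower bound. ∎

**Proof of Theorem 2.** Lemma 4 and the Cauchy–Schwarz inequality give
$$E\int_0^1|\widehat G-G|\le C\delta+(n^{-1}+n^{-19/20}k^{-1/5})^{1/2}.$$
By (A.4), this is $O(\delta+n^{-1/2})$. Section 3 gives the matching lower bound. ∎

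**Proof of Theorem 3.** Put $r=n^{-1/2}+\delta^2$. Under (D), the curves $X_i-t$ satisfy (A) for $|t|\le1/10$. Hence $E\{\widehat\theta(t)-\theta(t)\}^2\le Cr^2$ for every such $t$. Also, $|\theta(t)-1/2|\ge|t-\mu(1/2)|/M$. As in Lemma 1,
$$E|\widehat\mu(1/2)-\mu(1/2)|\le\int\min\Big[1,\frac{Cr^2}{\{t-\mu(1/2)\}^2}\Big]dt\le Cr.$$
Section 3 gives the matching lower bound. ∎

**Proof of Corollaries 1 and 2(a).** Cases 1 and 2 and the threshold follow by comparing the two terms in Theorem 1. For $\mathcal P_N$ with $k<\log n$, note that the minimax risk is nonincreasing in $k$. It is therefore at least $c(\log n)^{-2}$, which excludes the root-$n$ rate.

In Case 3, (2.5) gives $\sqrt n(\widehat\theta-\bar\tau)\to0$ in probability, and the central limit theorem applies to $\bar\tau$. Moreover, $E(\widehat\tau_i-\tau_i)^2\le n^{-1/20}$ for large $n$. Thus $nU_n^2\to\operatorname{var}(\tau_1)$ in probability, and Slutsky's theorem gives the coverage. ∎
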